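\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathsf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\cond}{\mathsf{c}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Uniform ergodicity of importance-weighted MCMC:\\ finite variance suffices, except on the line}
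\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which targets $\Pi$ on $\bbR^d$ the random-walk Metropolis (RWM) algorithm can be made uniformly ergodic by running it on an auxiliary density and using the importance weights as holding times.
For $d\ge2$, under only a local condition that excludes narrow spikes, we prove that this is possible if and only if $\Pi$ has finite variance. With step size $\sigma$, the best worst-case mixing time is of order $1+\E\|X-\E X\|^2/\sigma^2$, where $X\sim\Pi$, however many modes the target has.
On the line the answer is different: for Gaussian proposals, the variance is replaced by $[\int_0^\infty\bbP(|X-\E X|>r)^{1/2}\dd r]^2$.
The same larger quantity limits spherically symmetric schemes in every dimension. Consequently, some spherically symmetric targets admit a uniformly ergodic scheme, but only one that breaks their symmetry.
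\end{abstract}

\section{Introduction}

\subsection{Importance-weighted random-walk Metropolis algorithms}
Consider a target $\Pi$ on $\bbR^d$ with a positive density $\pi$, and let $q$ be any other positive probability density. Let $X_1,X_2,\dots$ be the RWM chain for $q$. From $x$ it proposes $y=x+\sigma Z$, where $Z$ has a symmetric density $\kappa$, and accepts with probability $1\wedge q(y)/q(x)$. Expectations under $\Pi$ are estimated by
\[
\frac{\sum_{i\le n}f(X_i)w(X_i)}{\sum_{i\le n}w(X_i)},\qquad w=\pi/q .
\]
Holding each $X_i$ for an exponential time with mean $w(X_i)$ gives a $\Pi$-reversible continuous-time chain $(Y_t)_{t\ge0}$, whose convergence controls the variance of this estimator \cite{ZR}. Since $q$ integrates to one, a unit of time costs one RWM iteration on average at stationarity, so different choices of $q$ can be compared on the same clock.

RWM itself cannot be uniformly ergodic on $\bbR^d$ \cite{MT}, but Zhou \cite{Zhou} showed that $(Y_t)_{t\ge0}$ can be. For smooth, spherically symmetric targets with tails $\|x\|^{-\gamma}$, the tempered choice $q\propto\pi^\beta$ succeeds exactly when $d/\gamma<\beta<(\gamma-2)/\gamma$. This interval is non-empty when $\gamma>d+2$, which is also when these targets have finite variance. Is that an accident of power laws and tempering? More precisely, \emph{for which targets does some $q$ make $(Y_t)_{t\ge0}$ uniformly ergodic, and how small can the mixing time be made?}

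\subsection{Main results}
For $X\sim\Pi$, define
\[
\sV=\E\|X-\E X\|^2,\qquad \sV_*=\left[\int_0^\infty \bbP(\|X-\E X\|>r)^{1/2}\dd r\right]^2,
\]
with both set to $\infty$ if $\E\|X\|^2=\infty$. The second quantity is a squared Lorentz $L^{2,1}$ norm. We always have $\sV\le2\sV_*$, and $\sV_*$ can be infinite when $\sV$ is finite.

Theorem~\ref{th:main} shows that for $d\ge2$, the smallest worst-case mixing time over all $q$ is of order $1+\sV/\sigma^2$. Finite variance is thus the exact condition for uniform ergodicity to be attainable. The target need not be smooth or symmetric, its tails need not be regular, and it may have infinitely many modes separated by arbitrarily deep valleys.

Theorem~\ref{th:line} shows that for Gaussian proposals and $d=1$, the order is $1+\sV_*/\sigma^2$ instead. This lower bound persists for $d\ge2$ when $\pi$ and $q$ are both spherically symmetric. Corollary~\ref{co:ex} gives symmetric targets for which every temperature fails, as does every other symmetric $q$, while an asymmetric $q$ succeeds. The spectral gap does not see the difference between dimensions: its optimum is governed by $\sV$ for every $d$ (Proposition~\ref{pr:gap}).

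\subsection{Related works}
The closest work is \cite{Zhou}, whose framework we use. Its diffusion counterpart is the tempered Langevin diffusion \cite{ST,RS,FR}, whose ergodic regimes for smooth polynomial tails were recently completed by Mijatovi\'c and Xie \cite{MX}. That diffusion can be uniformly ergodic for infinite-variance targets, but only at temperatures where $\pi^\beta$ is not integrable, so that its mean speed is infinite. Bertazzi and Vasdekis \cite{BV} give sufficient conditions for uniform ergodicity of time-changed processes, in terms of a given base process and speed function. These works analyze a prescribed time change or family of time changes. We optimize over all auxiliary densities and obtain a condition on the target alone.

Optimization of this kind has been studied for other criteria. Chak et al.\ \cite{CLSV} choose the biasing potential of a Langevin diffusion to minimize asymptotic variances, and Jacka and Hern\'andez-Hern\'andez \cite{JH} minimize the commute time of a diffusion on an interval. Sun et al.\ \cite{SBXD} maximize the spectral gap on a finite graph under a linear constraint on the rates. Olesker-Taylor and Zanetti \cite{OZ} obtain a gap of order at least $(\text{diameter})^{-2}$ in that setting from a weighted spanning tree. Cui, Tong and Zahm \cite{CTZ} find the gap-optimal matrix-valued diffusion coefficient, with an optimal value determined by $\sV$. Proposition~\ref{pr:gap} is a simple Metropolis analogue of the last two results, included for comparison.

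Passing from a spectral gap to a worst-case mixing time costs a factor logarithmic in the number of states, as in \cite{OZ}, and gives nothing on $\bbR^d$. Moreover, total variation mixing times are not stable under comparison of Dirichlet forms \cite{DP}. Our proof of Theorem~\ref{th:main} therefore needs upper as well as lower bounds on the rates. It uses classical tools: Nummelin's splitting \cite{Num}, dyadic chaining, Stampacchia's truncation of Green functions \cite{Sta}, and the ground-state identity.

\section{Analysis of importance-weighted RWM}

\subsection{Theoretical set-up}
Write $\cT_q$ for the RWM kernel, so that $(Y_t)_{t\ge0}$ has rate kernel $w(x)^{-1}\cT_q(x,\cdot)$. Let $P_t$ be its semigroup. With $\kappa_\sigma(z)=\sigma^{-d}\kappa(z/\sigma)$ and $J(x,y)=\kappa_\sigma(y-x)[q(x)\wedge q(y)]$, its Dirichlet form is
\[
\cE(f,g)=\frac12\iint[f(x)-f(y)][g(x)-g(y)]J(x,y)\dd x\dd y,\qquad \cE(f)=\cE(f,f).
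\]
Let $\Gap(q)$ be the infimum of $\cE(f)/\Var_\Pi(f)$ over bounded $f$ with positive variance, and let
\[
\tmix(q)=\inf\Big\{t:\ \sup_{x\in\bbR^d}d_{\mathrm{TV}}(P_t(x,\cdot),\Pi)\le1/4\Big\}.
\]
Uniform ergodicity is equivalent to $\tmix(q)<\infty$. Infima over $q$ range over all positive probability densities, and $B(x,r)$ is the Euclidean ball.

\begin{assumption}\label{as:pi}
There is $K<\infty$ such that $\pi(x)\le K\,\Pi(B(x,\sigma))/\mathrm{vol}(B(x,\sigma))$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:kappa}
The density $\kappa$ is symmetric, and is continuous and positive at $0$. It has identity covariance and finite moments of all orders.
\end{assumption}

Assumption~\ref{as:pi} only excludes spikes much narrower than a proposal. It holds for every $\sigma$ if $\log\pi$ is uniformly continuous, which covers the polynomial-tailed targets of \cite{Zhou}, or if $\pi$ is bounded and radially non-increasing. It is preserved by arbitrary mixtures of densities that satisfy it with the same $K$. Some local condition is needed: testing $\cE$ on indicators of small sets gives $\Gap(q)\,\pi\le\kappa_\sigma*q$ almost everywhere, so for bounded $\kappa$ an essentially unbounded $\pi$ admits no gap.

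In the statements below, $c,C\in(0,\infty)$ depend only on $d$ and $\kappa$.

\subsection{Uniform ergodicity in dimension two and higher}

\begin{theorem}\label{th:main}
Let $d\ge2$, and suppose that Assumptions~\ref{as:pi} and~\ref{as:kappa} hold. Then
\[
c\,(1+\sV/\sigma^2)\le\inf_q\tmix(q)\le CK(1+\sV/\sigma^2).
\]
In particular, some $q$ makes $(Y_t)_{t\ge0}$ uniformly ergodic if and only if $\Pi$ has finite variance.
\end{theorem}
\begin{proof}
See Sections~\ref{sec:basic} and~\ref{sec:main} in the supplement.
\end{proof}

To see the difficulty, divide space into shells with geometrically growing radii $r_j$ and target masses $p_j$. Giving shell $j$ auxiliary mass $b_j$ lets the chain cross it in time of order $r_j^2p_j/(\sigma^2b_j)$. If the chain comes in from infinity by crossing the shells one after another, these times add. The minimum of their sum subject to $\sum b_j=1$ is $(\sum r_jp_j^{1/2})^2/\sigma^2$, which leads to $\sV_*$.

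To reach $\sV$, the chain must bypass almost all the shells. We give each shell its own \emph{lane}, a thin ridge of $q$ that runs inward and joins a common \emph{trunk}. Lanes and shells are kept apart by a \emph{moat} on which $q$ has very little mass. A chain started in a remote shell then descends its lane and the trunk, and has a fixed chance of visiting no other shell on the way. The total time is governed by the maximum of the crossing times, and $b_j\propto r_j^2p_j$ gives $\sV/\sigma^2$. The moat carries target mass too, and the chain may start there. So it must conduct well enough to be left quickly, and poorly enough to insulate the lanes.

\begin{remark}
The proof of the bound $\tmix\ge c\sV/\sigma^2$ applies to every $\Pi$-reversible jump chain whose stationary jump rate is finite and whose squared jump lengths accumulate at mean rate at most $d\sigma^2$. For $d\ge2$, a scalar reweighting of RWM therefore matches the best such chain up to a factor $CK$ whenever $\sV\ge\sigma^2$, even if state-dependent proposals are allowed.
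\end{remark}

\subsection{The line, spherical symmetry and the spectral gap}

\begin{theorem}\label{th:line}
Let $\kappa$ be the standard Gaussian density.
\begin{enumerate}
\item[(i)] If $d=1$ and Assumption~\ref{as:pi} holds, then
\[
c\,(1+\sV_*/\sigma^2)\le\inf_q\tmix(q)\le CK(1+\sV_*/\sigma^2).
\]
\item[(ii)] If $d\ge2$ and $\pi$ and $q$ are functions of $\|x\|$, then $\tmix(q)\ge c\,(1+\sV_*/\sigma^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:easy} and~\ref{sec:lower} in the supplement.
\end{proof}

The lower bounds assume no regularity of $q$. Since the chain jumps, one might hope to interleave several lanes on the line by making $q$ oscillate below the proposal scale. The proof shows that a chain arriving from infinity is nevertheless likely to be delayed at every scale that carries appreciable target mass.

\begin{proposition}\label{pr:gap}
Under Assumptions~\ref{as:pi} and~\ref{as:kappa}, for every $d\ge1$,
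\[
c\,(1+\sV/\sigma^2)\le\inf_q\Gap(q)^{-1}\le CK(1+\sV/\sigma^2).
\]
\end{proposition}
\begin{proof}
See Sections~\ref{sec:basic} and~\ref{sec:easy} in the supplement.
\end{proof}

\begin{corollary}\label{co:ex}
Let $\kappa$ be standard Gaussian and
\[
\pi(x)\propto(1+\|x\|^2)^{-(d+2)/2}\,[\log(e+\|x\|^2)]^{-b},\qquad 1<b\le2 .
\]
If $d=1$, some $q$ gives a positive spectral gap, but none gives uniform ergodicity. If $d\ge2$, some $q$ gives uniform ergodicity, but no $q$ that is a function of $\|x\|$ does.
\end{corollary}
\begin{proof}
The density is bounded and radially decreasing, and $\Pi(\|x\|>r)$ is of order $r^{-2}(\log r)^{-b}$ for large $r$. Hence $\sV<\infty=\sV_*$, and the three results above apply.
\end{proof}

\section{Concluding remarks}
The threshold $\gamma>d+2$ of \cite{Zhou} is an instance of a general law: for $d\ge2$, infinite variance is the only global obstruction to uniform ergodicity of importance-weighted RWM.

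Our results describe what reweighting can achieve, and do not provide a practical sampler. The density we construct depends on the masses that $\Pi$ gives to many sets, and the constants are large and depend on $d$. As in \cite{Zhou}, time means accumulated importance weight, so the number of iterations needed from a remote start remains unbounded. We leave open the dependence on dimension, and the corresponding thresholds for heavy-tailed proposals.

\clearpage
\appendix
\begin{center}{\Large Supplement}\end{center}
\section{Proofs}
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $d$ and $\kappa$, and $a\asymp b$ if also $b\lesssim a$.

\subsection{Preliminaries and the variance lower bound}\label{sec:basic}
The RWM chain is irreducible, and irreducible Metropolis chains are Harris recurrent \cite{Tie}. Hence $\sum_iw(X_i)=\infty$ almost surely from every start, and $(Y_t)_{t\ge0}$ does not explode. At stationarity, the mean number of accepted moves in $[0,s]$ is $s\iint J\le s$. By dominated convergence, the probability of exactly one is $s\iint J-o(s)$, so that of two or more is $o(s)$. Thus $\cE(f)=\lim_{s\downarrow0}s^{-1}\Pi[f(f-P_sf)]$ for bounded $f$, and we may use the spectral theorem for the self-adjoint semigroup $P_t$ on $L^2(\Pi)$.

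The next lemma gives the lower bounds in Theorem~\ref{th:main} and Proposition~\ref{pr:gap}.

\begin{lemma}\label{lm:basic}
For every $q$, we have $1+\sV/\sigma^2\lesssim\Gap(q)^{-1}\le2\tmix(q)$. From any start, the mean hitting time of a set of $\Pi$-mass at least $1/2$ is at most $4\tmix(q)$.
\end{lemma}
\begin{proof}
An indicator with mean $1/2$ has $\cE\le1/2$, so $\Gap(q)\le2$. The truncated coordinate $f=(-n)\vee x_i\wedge n$ has $\cE(f)\le\sigma^2/2$. Letting $n\to\infty$ and summing over $i$ gives $\sV\le d\sigma^2/[2\Gap(q)]$.

For $t>\tmix(q)$, the operator $P_t$ at least halves the oscillation of a bounded function. So the spectral measure of a bounded centered function lies in $[t^{-1}\log2,\infty)$, which gives the second inequality. Finally, at each of the times $t,2t,\dots$ the chain is in the given set with conditional probability at least $1/4$.
\end{proof}

\subsection{Reduction to a lattice chain}\label{sec:lattice}
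For the upper bounds we may assume $\sV<\infty$. After a translation and a dilation, $\E X=0$ and $\sigma$ is a constant, depending only on $d$ and $\kappa$, so large that
\[
\kappa_\sigma(z)\ge\theta\quad\text{for }\|z\|\le2\sqrt d,
\]
with a constant $\theta\in(0,1/2]$. Rotations preserve this bound and the moments of $\|Z\|$.

Write $|y|$ for the maximum norm, which is used for all distances on $\bbZ^d$. Let $Q_z=z+[-1/2,1/2)^d$. Define a probability on $\bbZ^d$ by $\mu(z)\propto\Pi(B(z,\sigma+\sqrt d))$. Its normalizing constant is of order one, so
\begin{equation}\label{eq:mu}
\pi\lesssim K\mu(z)\ \text{ on }Q_z,\qquad \mu(E)\lesssim\Pi\big(E+B(0,\sigma+\sqrt d)\big)\ \text{ for }E\subset\bbZ^d .
\end{equation}

Given a summable function $u\ge\mu$ on $\bbZ^d$, with mass $\|u\|_1$, we take $q=u(z)/\|u\|_1$ on $Q_z$. Each proposal can be generated by first tossing an independent coin with heads probability $\theta$. On heads, the proposal is uniform on the current cube and is always accepted; we call this a \emph{refresh}. On tails it is drawn from the residual law. The cubes of successive refreshes form a Markov chain on $\bbZ^d$, the \emph{refresh chain}. Denote its transition matrix by $\hat P$ and put $\cond(y,z)=u(y)\hat P(y,z)$.

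\begin{lemma}\label{lm:net}
The conductances $\cond(y,z)$ are symmetric. For nearest neighbors, $\cond(y,z)\ge\theta^2[u(y)\wedge u(z)]$. For all $y,z$,
\begin{equation}\label{eq:upper}
\cond(y,z)\le[u(y)\wedge u(z)]\,\psi(|y-z|),
\end{equation}
where $\psi$ is bounded, depends only on $d$ and $\kappa$, and decays faster than every power.
\end{lemma}
\begin{proof}
Let $\cA$ be the operator that averages over cubes. Then $\hat P$ is given by $\theta\sum_{n\ge0}\cA(\cT_q-\theta\cA)^n\cA$, which is self-adjoint on $L^2(q)$. The term $n=1$ gives the lower bound.

To go from $Q_y$ to $Q_z$ between refreshes, the chain must travel at least $t=|y-z|-1$. For $t\ge1$ and $n=\lceil\sqrt t\rceil$, either the first $n$ coins are tails or one of the first $n$ proposals has length at least $t/n$. So $\hat P(y,z)\le(1-\theta)^n+n\bbP(\sigma\|Z\|\ge t/n)$. Together with symmetry, this proves \eqref{eq:upper}.
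\end{proof}

Let $\cD(F,F')=\frac12\sum_{y,z}\cond(y,z)[F(y)-F(z)][F'(y)-F'(z)]$ and $\cD(F)=\cD(F,F)$. These sums converge absolutely for bounded functions. Fix a root $o\in\bbZ^d$. Let $u(y)G(x,y)$ be the expected number of visits of the refresh chain to $y$ strictly before it hits $o$, starting from $x$. The chain is irreducible and positive recurrent. We use the following standard facts \cite[Ch.~2]{LP}: $G$ is symmetric, $G(x,y)\le G(y,y)$, the latter is the effective resistance between $y$ and $o$, and
\begin{equation}\label{eq:green}
\cD(G(x,\cdot),F)=F(x)\quad\text{for bounded $F$ with }F(o)=0 .
\end{equation}

\begin{lemma}\label{lm:mix}
Let $\Gamma=\sup_x\sum_yG(x,y)\mu(y)$. Then $\tmix(q)\lesssim K\|u\|_1(1+\Gamma)$.
\end{lemma}
\begin{proof}
Assume $\Gamma<\infty$. Let $\tau$ be the time at which $(Y_t)_{t\ge0}$ first refreshes in $Q_o$, and put $W(x)=\E_x\tau$ and $H=\sup W$. Then $W$ is the expected sum of $w(X_i)$ over the iterations up to that refresh. By \eqref{eq:mu}, $w\lesssim K\|u\|_1\mu(z)/u(z)$ on $Q_z$. Each coin is independent of the past, so the expected sum of $\mu/u$ over these iterations is $\theta^{-1}$ times its expected sum over the refreshes among them. The latter is at most $\Gamma+\mu(o)/u(o)$. Hence $H\lesssim K\|u\|_1(1+\Gamma)$.

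It remains to show $\tmix(q)\le50H$. Let $q_o$ be the value of $q$ on $Q_o$, and $J^\circ=J-\theta q_o\ind_{Q_o\times Q_o}\ge0$. Conditioning on the first iteration gives
\[
\int J^\circ(x,y)[W(x)-W(y)]\dd y+\theta q_o\ind_{Q_o}(x)W(x)=\pi(x).
\]
The left side does not decrease when $W$ is replaced by $\tilde W=W+H\in[H,2H]$. Multiply by $f^2/\tilde W$ for a bounded $f$ and integrate. As in the proof of \cite[Thm.~2]{Zhou}, we use
\[
[\tilde W(x)-\tilde W(y)]\Big[\frac{f(x)^2}{\tilde W(x)}-\frac{f(y)^2}{\tilde W(y)}\Big]\le[f(x)-f(y)]^2
\]
to obtain
\[
\frac{\Pi(f^2)}{2H}\le\frac12\iint[f(x)-f(y)]^2J^\circ(x,y)\dd x\dd y+\theta q_o\int_{Q_o}f^2 .
\]
If $\int_{Q_o}f=0$, the right side equals $\cE(f)$. Take $f=P_sg-\int_{Q_o}P_sg$ with $0\le g\le1$. The spectral theorem gives $\cE(P_sg)\le1/(2s)$, and so $|\int_{Q_o}P_sg-\Pi(g)|^2\le\Pi(f^2)\le H/s$. Since $Y_\tau$ is uniform on $Q_o$ and independent of $\tau$,
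\[
|P_{2t}g(x)-\Pi(g)|\le\bbP_x(\tau>t)+\sqrt{H/t}\le H/t+\sqrt{H/t}
\]
for every $x$. This is less than $1/4$ at $t=25H$.
\end{proof}

We build $u$ from the following pieces. For a self-avoiding nearest-neighbor path with $n\ge1$ vertices, the \emph{wire of strength $a$} along it is the function equal to $an$ on the path and zero elsewhere. Its mass is $an^2$. Suppose that $u$ dominates a sum of wires with strengths $a_i$, and let $y_i,z_i$ lie on the $i$th path. The Cauchy--Schwarz inequality, superadditivity of the minimum and Lemma~\ref{lm:net} give
\begin{equation}\label{eq:wire}
\sum_ia_i[F(y_i)-F(z_i)]^2\le\sum_{\text{edges }\{y,z\}}[u(y)\wedge u(z)][F(y)-F(z)]^2\le\theta^{-2}\cD(F).
\end{equation}

\subsection{Upper bounds in Proposition~\ref{pr:gap} and Theorem~\ref{th:line}}\label{sec:easy}
For Proposition~\ref{pr:gap}, let $u$ be the sum over $y$ of wires of strength $\mu(y)$ along shortest paths from $y$ to $0$. Then $u\ge\mu$ and $\|u\|_1\lesssim1+\sV$. For bounded $f$, put $F(z)=\int_{Q_z}f$. By \eqref{eq:mu}, the first inequality in \eqref{eq:wire} and Jensen's inequality,
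\begin{align*}
\Var_\Pi(f)&\lesssim K\sum_z\mu(z)\Big\{\int_{Q_z}[f-F(z)]^2+[F(z)-F(0)]^2\Big\}\\
&\lesssim K\sum_{\|y-z\|\le1}[u(y)\wedge u(z)]\int_{Q_y}\int_{Q_z}[f(x)-f(x')]^2\dd x\dd x'\lesssim K\|u\|_1\cE(f).
\end{align*}

For Theorem~\ref{th:line}(i), take $o=0$ and $u(z)=\mu(\{y:|y|\ge|z|\})^{1/2}\ge\mu(z)$. Then $\|u\|_1\lesssim1+\sV_*^{1/2}$ by \eqref{eq:mu}. Bounding the effective resistance by that of the direct path gives $G(x,y)\le\theta^{-2}\sum_{n=1}^{|y|}u(n)^{-1}$. Summing against $\mu$ yields $\Gamma\le\theta^{-2}\sum_{n\ge1}u(n)$, and Lemma~\ref{lm:mix} completes the proof. \qed

\subsection{Upper bound in Theorem~\ref{th:main}}\label{sec:main}
By Lemma~\ref{lm:mix}, it suffices to find $u\ge\mu$ and $o$ with $\|u\|_1\lesssim1+\sV$ and $\Gamma\lesssim1$. Put
\[
h_j=2^j,\qquad s_j=h_j^{31},\qquad r_j=h_j^{32}.
\]
Let $j_*$ be a sufficiently large integer depending only on $d$ and $\kappa$. Let $j_0$ be the least integer $j_0\ge j_*$ such that $M:=r_{j_0}^2\ge1+\sV$. Then $\sum_y(1+|y|^2)\mu(y)\lesssim M$. The indices $j,k$ are always at least $j_0$. Until the last line of the proof, implicit constants do not depend on $j_*$.

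\medskip\noindent\textit{Step 1: Shells, cores, lanes and trunk.}
In a uniformly random orthonormal frame, a fixed $x\ne0$ satisfies $|x_2|\le t$ with probability $\lesssim t/\|x\|$. So the expectation of $\Pi(\|x\|\ge s_j/4,\ |x_2|\le2h_j^2)$ is $\lesssim Mh_j^2s_j^{-3}=Mr_j^{-2}h_j^{-27}$. Multiply by $r_j^2h_j^{26}/M$ and sum over $j$. The sum has expectation $\lesssim1$, so by \eqref{eq:mu} we can fix a frame in which
\begin{equation}\label{eq:slab}
\mu(|y|\ge s_j/2,\ |y_2|<h_j^2)\lesssim Mr_j^{-2}h_j^{-26}\quad\text{for all }j .
\end{equation}
Divide $\{r_j<|y|\le2r_j\}$ into $h_j^{30}$ layers of width $h_j^2$. One of them, say $\{t_j<|y|\le t_j+h_j^2\}$, has $\mu$-mass $\lesssim Mr_j^{-2}h_j^{-30}$. Partition $\bbZ^d$ into the \emph{shells}
\[
S_{j_0}=\{|y|\le t_{j_0}+h_{j_0}^2\},\qquad S_j=\{t_{j-1}+h_{j-1}^2<|y|\le t_j+h_j^2\}\quad(j>j_0).
\]
On $S_j$ we have $|y|\le2r_j$, and also $|y|>r_{j-1}\ge s_j$ if $j>j_0$. Removing the outer layer and half of a slab leaves the \emph{core}
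\[
C_j=\{y\in S_j:|y|\le t_j\}\setminus\{y:y_1>s_{j_0}/2,\ |y_2|<h_j^2\}.
\]
By \eqref{eq:slab} and the choice of $t_j$,
\begin{equation}\label{eq:rest}
\mu(S_j\setminus C_j)\lesssim Mr_j^{-2}h_j^{-26}.
\end{equation}

The core is a disjoint union of $\lesssim1$ lattice boxes. It is connected: moving $y_2$ away from zero leads within $C_j$ to one of the faces $y_2=\pm t_j$ of $[-t_j,t_j]^d$, and the face $y_1=-t_j$ joins these two. For $y\in S_j$, let $\alpha(y)$ be a nearest point of $C_j$. Clipping the coordinates to $[-t_j,t_j]$ and, if necessary, setting $y_2=h_j^2$ shows that $|y-\alpha(y)|\lesssim h_j^2$.

Write $(a,b)$ for $(a,b,0,\dots,0)$. Define lattice paths with two straight legs each:
\begin{align*}
T_j&:\ (s_j,2h_j)\to(s_j,4h_j)\to(s_{j+1},4h_j),\\
L_j&:\ (s_j,3h_j)\to(r_j,3h_j)\to e_j:=(r_j,-h_j^2).
\end{align*}
The path $T_j$ ends where $T_{j+1}$ begins. The \emph{trunk} is $T=\bigcup_jT_j$, and we take its first point as the root $o$. The \emph{lane} $L_j$ starts on $T_j$ and ends at $e_j\in C_j$. Put $R_j=L_j\cup C_j$, and let the \emph{moat} $\cM$ be the complement of $T\cup\bigcup_jR_j$. These sets are separated as follows.
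\begin{enumerate}
\item[(S1)] Every core is at distance at least $h_j$ from $T_j$ and from the first leg of $L_j$.
\item[(S2)] If $j<k$, then $R_j$ and $R_k$ are at distance at least $h_k$.
\item[(S3)] A point of $T$ at distance less than $h_j$ from $L_j$ has first coordinate $s_j$.
\end{enumerate}
For (S1), a point $y$ within distance $h_j$ of these paths has $y_1>s_j/2$ and $|y_2|\le5h_j$. If $y\in S_k$, then $2r_k\ge s_j/2$, so $h_k^2>5h_j$ and $y\notin C_k$.

For (S2), we have $R_j\subset\{|y|\le t_{k-1}\}$, which is at distance more than $h_{k-1}^2\ge h_k$ from $S_k$. This deals with $C_k$ and the second leg of $L_k$, which lie in $S_k$. The first leg of $L_k$ is separated from $C_j$ by (S1), and from $L_j$ by its second coordinate.

For (S3), a trunk point with $y_1>s_j$ has $y_2\ge4h_j$, and one with $y_1<s_j$ has $y_2\le2h_j$. In both cases it is at distance at least $h_j$ from both legs of $L_j$.

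\medskip\noindent\textit{Step 2: The auxiliary density.}
Let
\[
\eta=\frac1{4d},\qquad m_j=\mu(S_j)+\frac{M}{r_j^2h_j},\qquad \nu_j=\frac{\mu\ind_{S_j}}{m_j},\qquad a_j=\frac{Mh_j}{r_j^2}.
\]
Then $\nu_j$ has mass at most one, and $\sum_jm_jr_j^2\lesssim M$. In particular $m_j\lesssim a_j$. By \eqref{eq:rest},
\begin{equation}\label{eq:nurest}
\nu_j(S_j\setminus C_j)\lesssim h_j^{-25}.
\end{equation}

For each $j$, form nested partitions of $C_j$. Let $\cP_0=\{C_j\}$, and let $\cP_1$ consist of the boxes from Step~1. Obtain $\cP_{n+1}$ from $\cP_n$ by halving the sides of each box as evenly as possible, and stop when all boxes are single points. Then $\#\cP_n\lesssim2^{nd}$, and any two points in a member of $\cP_{n-1}$ are joined inside it by a path with $\lesssim r_j2^{-n}$ vertices. Choose a point $z_B$ in each member $B$, with $z_{C_j}=e_j$, and write $B'$ for the parent of $B$.

Define $u$ to be $\mu$ plus the following wires, for all $j$:
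\begin{enumerate}
\item[(a)] a wire of strength $a_j$ along $T_j$, and one of strength $m_j$ along $L_j$;
\item[(b)] for each $n\ge1$ and $B\in\cP_n$, a wire of strength $m_j2^n\nu_j(\alpha^{-1}B)^{1-\eta}$ along a shortest path inside $B'$ from $z_B$ to $z_{B'}$;
\item[(c)] for each $y\in S_j\setminus C_j$, a wire of strength $m_j\nu_j(y)^{1-\eta}$ along a shortest lattice path from $y$ to $\alpha(y)$.
\end{enumerate}
For a given $j$, the wires (a) have mass $\lesssim M/h_j+m_jr_j^2$. By H\"older's inequality, the wires (b) have mass $\lesssim m_jr_j^2\sum_n2^{-n}2^{nd\eta}\lesssim m_jr_j^2$. Similarly, by \eqref{eq:nurest} and $\eta\le1/8$, the wires (c) have mass
\begin{equation}\label{eq:weak}
\lesssim m_jh_j^4\,\nu_j(S_j\setminus C_j)^{1-\eta}(\#S_j)^\eta\lesssim m_jh_j^{4-175/8+8}\lesssim Mr_j^{-2}h_j^{-9}.
\end{equation}
Therefore $\|u\|_1\lesssim M$.

Put $\cM_{j_0}=\cM$, and $\cM_j=\cM\cap\{|y|\ge s_j/2\}$ for $j>j_0$. On the moat, only the functions $\mu\ind_{S_k\setminus C_k}$ and the wires (c) contribute to $u$. Those with index $k$ are supported in $\{|y|\le2r_k\}$. So \eqref{eq:rest} and \eqref{eq:weak} give
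\[
u(\cM_j)\lesssim\sum_{k:\,r_k\ge s_j/4}Mr_k^{-2-9/32}\lesssim Ms_j^{-2-9/32}\le Mr_j^{-2}h_j^{-6}.
\]
Call a pair $(y,z)$ \emph{$j$-negligible} if $|y-z|\ge h_j/2$ or if one of $y,z$ lies in $\cM_j$. By \eqref{eq:upper} and the rapid decay of $\psi$,
\begin{equation}\label{eq:negl}
\sum_{j\text{-negligible}}\cond(y,z)\lesssim\|u\|_1\sum_{|z|\ge h_j/2}\psi(|z|)+u(\cM_j)\lesssim Mr_j^{-2}h_j^{-6}.
\end{equation}

\medskip\noindent\textit{Step 3: Time spent in one shell.}
Let $p=2/(1-\eta)$. We claim that every $F$ with $F(o)=0$ satisfies
\begin{equation}\label{eq:sob}
m_j\|F\|_{L^p(\nu_j)}^2\lesssim\cD(F).
\end{equation}
For $y\in S_j$, let $B_n(y)$ be the member of $\cP_n$ that contains $\alpha(y)$. Then
\[
F(y)=F(e_j)+\sum_{n\ge1}[F(z_{B_n(y)})-F(z_{B_{n-1}(y)})]+[F(y)-F(\alpha(y))].
\]
By \eqref{eq:wire} for the wires (a),
\[
|F(e_j)|\lesssim\Big(m_j^{-1/2}+\sum_{k\le j}a_k^{-1/2}\Big)\cD(F)^{1/2}\lesssim[\cD(F)/m_j]^{1/2}.
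\]
For the other terms, use $(\sum_i\lambda_i|b_i|^p)^{2/p}\le\sum_i\lambda_i^{1-\eta}b_i^2$ for $\lambda_i\ge0$. With \eqref{eq:wire} for the wires (b), it shows that the $n$th summand has squared $L^p(\nu_j)$ norm $\lesssim2^{-n}\cD(F)/m_j$. With the wires (c), it shows that the last term has squared norm $\lesssim\cD(F)/m_j$. The triangle inequality proves \eqref{eq:sob}.

Now let $g=G(x,\cdot)$. By \eqref{eq:green}, $\cD(g\wedge t)\le\cD(g,g\wedge t)\le t$ for $t>0$. Hence \eqref{eq:sob} gives $\nu_j(g\ge t)\lesssim(m_jt)^{-p/2}$. For every $x$ and every $E\subset S_j$, it follows that
\begin{equation}\label{eq:occ}
\sum_{y\in E}G(x,y)\mu(y)\lesssim m_j\int_0^\infty\min\{\nu_j(E),(m_jt)^{-p/2}\}\dd t\lesssim\nu_j(E)^\eta .
\end{equation}

\medskip\noindent\textit{Step 4: Insulation.}
For disjoint sets $A$ and $B$, let $\varphi(y)$ be the probability that the refresh chain started at $y$ hits $B$ before $A$. Let $\chi$ be a bounded function that vanishes on $B$. Since $\varphi$ is harmonic outside $A\cup B$ and $\chi^2\varphi$ vanishes on $A\cup B$, we have $\cD(\varphi,\chi^2\varphi)=0$. Subtracting this from $\cD(\chi\varphi)$ gives the ground-state identity, and with it the bound
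\begin{equation}\label{eq:gs}
\cD(\chi\varphi)=\frac12\sum_{y,z}\cond(y,z)\varphi(y)\varphi(z)[\chi(y)-\chi(z)]^2\le\sum_{y,z\notin A}\cond(y,z)[\chi(y)-\chi(z)]^2 .
\end{equation}
We apply it twice.

First take $A=T$, $B=\bigcup_{k\ne j}C_k$ and $\chi=\ind_{R_j}$. Suppose $y\in R_j$, $z\notin R_j\cup T$ and $|y-z|<h_j/2$. Then $z\in\cM$ by (S2). In fact $z\in\cM_j$, since $|y|\ge s_j$ when $j>j_0$. So only $j$-negligible pairs contribute to the right side of \eqref{eq:gs}. By \eqref{eq:negl} and \eqref{eq:sob}, $\|\varphi\ind_{C_j}\|_{L^p(\nu_j)}^2\lesssim h_j^{-5}$. Let $C_j^*=\{y\in C_j:\varphi(y)\le1/4\}$. Together with \eqref{eq:nurest}, we obtain
\begin{equation}\label{eq:bad}
\nu_j(S_j\setminus C_j^*)\lesssim h_j^{-5}.
\end{equation}

Next take $A=\{o\}\cup\bigcup_{k<j}T_k$ and $B=\bigcup_kC_k$. For all $k\ge j$, set
\[
\chi=1\ \text{ on }T_k,\qquad \chi(y)=\frac{r_k-y_1}{r_k-s_k}\ \text{ on }L_k,
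\]
and set $\chi=0$ elsewhere. This is well defined by (S2) and (S3), and it vanishes on $B$ by (S1). Consider a pair $y,z\notin A$ that is not $j$-negligible and has $\chi(y)>0$. Then $y_1\ge s_j$ and $y_2\ge2h_j$. The point $z$ is not in the moat, because $|z|\ge s_j/2$ and $z\notin\cM_j$. It is not in a core, by (S1). It is not in $L_k$ for $k<j$, because $z_2>3h_j/2$. So $z\in T_k\cup L_k$ for some $k\ge j$, and (S2) and (S3) give $|\chi(y)-\chi(z)|\le2|y-z|/r_j$.

By \eqref{eq:gs}, \eqref{eq:upper} and \eqref{eq:negl}, we therefore have $\cD(\chi\varphi)\lesssim M/r_j^2$. The first point of $T_j$ lies in $A$, so \eqref{eq:wire} gives
\[
\varphi(y)^2\lesssim\frac{M}{r_j^2a_j}=\frac1{h_j}\quad\text{for every }y\in T_j .
\]
Apply this bound successively as the chain descends the trunk. By the strong Markov property, for $j_*$ large,
\begin{equation}\label{eq:trunk}
\sup_{y\in T}\bbP_y(\text{some core is hit before }o)\le C\sum_{j\ge j_*}h_j^{-1/2}\le\frac14 .
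\end{equation}

\medskip\noindent\textit{Step 5: Summation over shells.}
From a point of $C_j^*$, the refresh chain hits another core before $o$ with probability at most $1/2$. This follows from the definition of $C_j^*$ and \eqref{eq:trunk}. By the strong Markov property, the probability of visiting more than $n$ of the sets $C_j^*$ before $o$ is at most $2^{-n}$, from any start. Hence
\[
\sum_j\bbP_x(C_j^*\text{ is hit before }o)\le2 .
\]
Apply \eqref{eq:occ} to $S_j\setminus C_j^*$, using \eqref{eq:bad}, and apply it to $C_j^*$ from the first hitting point of that set. For every $x$,
\[
\sum_yG(x,y)\mu(y)\lesssim\sum_jh_j^{-5\eta}+\sum_j\bbP_x(C_j^*\text{ is hit before }o)\lesssim1 .
\]
Thus $\Gamma\lesssim1$. With $j_*$ now fixed, $\|u\|_1\lesssim M\lesssim1+\sV$, as required. \qed

\subsection{Lower bounds in Theorem~\ref{th:line}}\label{sec:lower}
Rescale so that $\sigma=1$, and suppose $H:=4\tmix(q)<\infty$. By Lemma~\ref{lm:basic}, $1+\sV\lesssim H$. We may assume $\E X=0$, which is automatic in case (ii). Put $\rho(x)=x$ in case (i) and $\rho(x)=\|x\|$ in case (ii). It suffices to prove
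\begin{equation}\label{eq:goal}
\int_0^\infty\Pi(\rho>t)^{1/2}\dd t\lesssim\sqrt H,
\end{equation}
since in case (i) the left tail follows by reflection.

We identify functions of $\rho(x)$ with functions of a real variable, and write $|E|$ for the Lebesgue measure of $E\subset\bbR$. Let $v(t)=1$ in case (i), and let $v(t)$ be the area of the sphere of radius $t$ in case (ii), with $v(t)=0$ for $t<0$. Then $\bar q=vq$ is the density of $\rho$ under $q$.

Take $R=C_0\sqrt H$ with $C_0$ a large constant. Since $H\gtrsim1+\sV$, this makes $R$ as large as we need and ensures $\Pi(\rho\le R)\ge1/2$. By Lemma~\ref{lm:basic}, the mean hitting time of $\{\rho\le R\}$ is at most $H$ from every start.

For $r\ge R$, put $p_r=\Pi(\rho>4r)$. Call $r$ \emph{significant} if $p_r\ge Hr^{-2-1/20}$. In Steps~1 and~2 we fix such an $r$ and set
\[
b_r=\frac1r+\int_{2r}^{5r}\bar q,\qquad \xi_r=\frac{c_0r^2p_r}{b_r},\qquad \epsilon=r^{-1/10},
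\]
where $c_0$ is a small constant. Let $W(x)\le H$ be the mean time that $(Y_t)_{t\ge0}$, started at $x$, spends in $\{\rho>4r\}$ before entering $\{\rho\le r\}$. It depends only on $\rho(x)$. Define
\[
A_r=\{t\in[2r,5r]:W(t)>\xi_r,\ \bar q(t)\ge\epsilon/r\}.
\]

\medskip\noindent\textit{Step 1: $|A_r|\ge20\epsilon r$.}
Let $D=\log r$ and $E=\{t\in[3r,4r]:\int_{t-2D}^{t+2D}\bar q\le8D/r\}$. Markov's inequality gives $|E|\ge r/2$. The function $F(x)=|E\cap(-\infty,\rho(x)]|/|E|$ is $(2/r)$-Lipschitz. It equals $0$ for $\rho\le3r$ and $1$ for $\rho\ge4r$. Put $\Lambda(x)=\int[F(x)-F(y)]^2J(x,y)\dd y$.

Jumps longer than $D$ contribute at most $\bbP(\|Z\|>D)\le r^{-3}$ to $\int\Lambda$. Shorter jumps contribute to $\Lambda(x)$ only if $\rho(x)$ is within $D$ of $E$, and then their contribution is
\[
\lesssim r^{-2}\min\Big\{q(x),\int_{B(x,D)}q\Big\}\lesssim r^{-2}\min\Big\{q(x),\frac{D^d}{r\,v(r)}\Big\}.
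\]
Here we used the definition of $E$ and, in case (ii), that $B(x,D)$ meets each sphere in an area $\lesssim D^{d-1}$. So for every Borel $I\subset\bbR$,
\begin{equation}\label{eq:Lam}
\int_{\rho\in I}\Lambda\lesssim r^{-3}+r^{-2}\int_{I\cap[2r,5r]}\min\{\bar q(t),D^d/r\}\dd t .
\end{equation}
In particular, $\cE(F)\lesssim b_r/r^2$.

Conditioning on the first iteration shows that $\cE(W,f)=\Pi(f\ind_{\rho>4r})$ for bounded $f$ vanishing on $\{\rho\le r\}$. Therefore
\[
\cE(W,F)=p_r,\qquad \cE(W\wedge\xi_r)\le\xi_rp_r,\qquad \cE((W-\xi_r)_+)\le Hp_r .
\]
For small $c_0$, the Cauchy--Schwarz inequality gives $\cE(W\wedge\xi_r,F)\le p_r/2$. Hence $\cE((W-\xi_r)_+,F)\ge p_r/2$. Only pairs with an endpoint in $\{W>\xi_r\}$ contribute to this form, so a second use of Cauchy--Schwarz gives $\int_{W>\xi_r}\Lambda\ge p_r/(4H)$. By \eqref{eq:Lam} and significance,
\[
r^{-1/20}\lesssim r^{-1}+\epsilon+|A_r|D^d/r .
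\]
For large $R$, this yields $|A_r|\gtrsim r^{19/20}D^{-d}$ and thus $|A_r|\ge20\epsilon r$.

\medskip\noindent\textit{Step 2: The chain is likely to visit $A_r$.}
Call $\ell\in A_r$ a \emph{good level} if
\begin{equation}\label{eq:good}
|A_r\cap[\ell-t,\ell]|\ge\epsilon t\ \text{ for }0<t\le1,\qquad \int_{\ell-t}^\ell\bar q\le\frac{t}{\epsilon r}\ \text{ for }t>0 .
\end{equation}
A point that fails one of these conditions lies in an open interval on which the corresponding average bound fails. A finite family of intervals has a subfamily with the same union that covers no point more than twice. By inner regularity, the points of $A_r$ failing the first condition therefore have measure at most $2\epsilon(3r+2)$, and those failing the second have measure at most $2\epsilon r$. So the good levels have measure at least $\epsilon r$. We can choose $n=\lceil\epsilon\sqrt r/2\rceil$ of them at mutual distances greater than $\sqrt r$.

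Let $\ell$ be good. Condition on the past and on the event that the next move goes from $\rho=s>\ell$ into $\{\rho\le\ell\}$. The new value of $\rho$ has density proportional to
\[
f(t)=\phi(t)\,\Theta(st)\,v(t)\,[q(s)\wedge q(t)],\qquad \phi(t)=e^{-(s-t)^2/2},\qquad t\le\ell .
\]
Here $\Theta=1$ in case (i). In case (ii), $\Theta(a)=\int_{\|\omega\|=1}e^{-a(1-\omega_1)}\dd\omega\asymp(1+a)^{-(d-1)/2}$ for $a\ge0$. Put
\[
m=\Theta(sr)\min\{v(r)q(s),1/r\}\int_{\ell-1}^\ell\phi .
\]
We claim that
\begin{equation}\label{eq:three}
\int_{A_r\cap[\ell-1,\ell]}f\gtrsim\epsilon^2m,\qquad \int_r^\ell f\lesssim\frac m\epsilon,\qquad \int_{t<\ell-\sqrt r}f\lesssim m\,re^{-\sqrt r/2}.
\end{equation}

On $[r,5r]$ we have $\Theta(st)\asymp\Theta(sr)$ and $v(t)\asymp v(r)$. Since $\phi$ increases on $(-\infty,\ell]$, integrating \eqref{eq:good} over its level sets gives
\[
\int_{A_r\cap[\ell-1,\ell]}\phi\ge\epsilon\int_{\ell-1}^\ell\phi,\qquad \int_{-\infty}^\ell\phi\,\bar q\le\frac1{\epsilon r}\int_{-\infty}^\ell\phi .
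\]
Also $\int_{-\infty}^\ell\phi\lesssim\int_{\ell-1}^\ell\phi$, and $\bar q\ge\epsilon/r$ on $A_r$. These facts prove the first two bounds in \eqref{eq:three}.

For the third, let $t<\ell-\sqrt r$, with $t>0$ in case (ii). Then $s-t>\sqrt r$ and $\phi(t)\le e^{-(s-t)}\phi(\ell-1)$. Moreover,
\[
\frac{\Theta(st)}{\Theta(sr)}\lesssim s^d\lesssim(s-t)^{2d},\qquad v(t)[q(s)\wedge q(t)]\lesssim\min\{v(r)q(s),1/r\}\,[1+r\bar q(t)].
\]
So $f(t)\lesssim m\,e^{-(s-t)/2}[1+r\bar q(t)]$, and integration proves the third bound.

By \eqref{eq:three}, on first entering $\{\rho\le\ell\}$ from above, $\rho$ lands in $A_r$ with conditional probability at least $c\epsilon^3$. It lands below $\ell-\sqrt r$ with conditional probability $\lesssim\epsilon^{-2}re^{-\sqrt r/2}$. Apply this to the $n$ chosen levels in decreasing order. From any start with $\rho>5r$, the probability of entering $\{\rho\le r\}$ before $\rho$ visits $A_r$ is at most
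\[
(1-c\epsilon^3)^n+Cn\epsilon^{-2}re^{-\sqrt r/2}\le1/2,
\]
because $n\epsilon^3\ge r^{1/10}/2$ and $R$ is large.

\medskip\noindent\textit{Step 3: Summation over scales.}
Let $\mathcal R$ be any finite set of significant radii of the form $8^iR$, $i\ge0$. Start the chain with $\rho>5\max\mathcal R$. For each $r\in\mathcal R$, with probability at least $1/2$ it visits $\{\rho\in A_r\}$ before $\{\rho\le r\}$. The remaining time until it enters $\{\rho\le r\}$ then has conditional mean at least $\xi_r$. This time interval lies between the first entrances into $\{\rho\le8r\}$ and $\{\rho\le r\}$, so the intervals for different $r$ do not overlap. Hence $\sum_{r\in\mathcal R}\xi_r\le2H$.

Since $\sum_{r\in\mathcal R}b_r\le2$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_{r\in\mathcal R}r\,p_r^{1/2}\Big)^2\le\sum_{r\in\mathcal R}b_r\sum_{r\in\mathcal R}\frac{r^2p_r}{b_r}\lesssim H .
\]
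A radius $r=8^iR$ that is not significant has $rp_r^{1/2}\le\sqrt H\,r^{-1/40}$, and these terms also sum to $\lesssim\sqrt H$. Finally,
\[
\int_0^\infty\Pi(\rho>t)^{1/2}\dd t\le4R+28\sum_{r=8^iR,\ i\ge0}r\,p_r^{1/2}\lesssim\sqrt H ,
\]
which is \eqref{eq:goal}. \qed

\end{document}
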